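# Boundary Trajectories of Nonconvex Lipschitz Differential Inclusions Are Piecewise Boundary Trajectories of the Convexified Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a compact-valued, integrably bounded multifunction on $\mathbb R^n$ whose convex hull is measurable in time and integrably Lipschitz in the state. We prove that a trajectory of $F$ ending on the boundary of the reachable set is a boundary trajectory of the convexified inclusion on every compact interval that avoids a set of at most $n-1$ instants. For a solution of a Mayer problem with $m$ regular endpoint equality constraints, $m$ instants suffice, unless the endpoint already minimizes the cost locally on the constraint set. Both bounds are attained. No normality or differentiability of the dynamics is assumed. For autonomous locally Lipschitz inclusions, we deduce that small-time local controllability is the same property for an inclusion, its convex hull, its extreme points and its time reversal.

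## 1 Introduction

We study the problem $\mathcal P$:
$$
\begin{aligned}
\text{minimize}\quad & g_0(x(1))\\
\text{subject to}\quad & \dot x(t)\in F(t,x(t))\ \text{ a.e. in }[0,1],\\
& x(0)=x_0,\quad g_1(x(1))=0 .
\end{aligned}
$$
Here $g_0,g_1$ are continuous and $F$ has compact values in $\mathbb R^n$. The convex hull $G=\operatorname{co}F$ is integrably bounded, measurable in $t$ and integrably Lipschitz in $x$. Trajectories of $G$ are called *relaxed*. They are uniform limits of trajectories of $F$, but the approximations may violate the endpoint constraint. A solution of $\mathcal P$ therefore need not be optimal among relaxed trajectories, and conditions proved for convex inclusions do not automatically apply to it.

Zhu [20] and Tuan [17] showed that one such condition survives, namely the maximum principle for Lipschitz parametrizations or selections of $G$. Other conditions have been carried over since, each by a separate proof. They include the Euler–Lagrange inclusion [11] and the Hamiltonian inclusion [6, 18]. Criteria for exact reachability, or for the absence of a relaxation gap, are likewise expressed through multipliers or variational cones [2, 14, 15, 19], or require special structure [5].

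Behind these conditions lies one geometric property, that of being a boundary trajectory. We show that this property itself passes from $F$ to $G$, except at finitely many instants, which we call *breaks*. Under the assumptions above we prove the following.

- A trajectory of $F$ ending on the boundary of its reachable set has at most $n-1$ breaks.
- A solution of $\mathcal P$ with $m$ regular constraints has at most $m$ breaks, unless its endpoint is a local minimizer of $g_0$ on $\{g_1=0\}$.
- If a relaxed trajectory moves into the interior of the relaxed reachable set on each of $n+1$ successive intervals, then $F$ reaches a whole neighborhood of its endpoint.

These numbers are optimal for $n\ge2$ and $1\le m\le n-1$. Thus every necessary condition for boundary trajectories of $G$, of whatever order, holds for boundary trajectories of $F$ on each compact interval between breaks. For autonomous locally Lipschitz inclusions, it also follows that small-time local controllability and global controllability depend only on the convex hull.

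The closest earlier results concern control systems that are at least $C^1$ in the state. Grasse [9] proved that, for locally bounded $C^1$ systems, small-time local controllability implies normal self-reachability. Grasse and Sussmann [10] treated global controllability. In that setting our controllability corollary is essentially contained in their work. To our knowledge it is new for Lipschitz data, and the bounds on the number of breaks are new even for smooth data.

The proof runs backward from the target. We construct Lipschitz discs of points that can be steered to the target, and show that each interval on which the boundary property fails raises their dimension by one. Raising dimensions in this way is Krener's idea [13], and a backward version for smooth systems appears in [3]. Those arguments rely on tangent fields and the rank theorem, which are unavailable here. We replace them by an intersection argument: a Lipschitz deformation that moves a disc off its center, while keeping its edge away from that point, must sweep out positive measure in the next dimension. Once the dimension is $n$, we pass to $F$ by continuous relaxation and degree theory, as in [20].

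Section 2 contains the preliminaries, and Section 3 the main results and their proofs. Section 4 supplies the relaxation theorem that we use. Examples are given in Section 5, and Section 6 extends the results to local minimizers.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $\rho$ for the Hausdorff distance, $\mathcal H^r$ for Hausdorff measure and $\|\cdot\|$ for the supremum norm. The set of extreme points of $K$ is $\operatorname{ext}K$. A *Lipschitz submanifold of codimension $m$* is a subset of $\mathbb R^n$ in which every point has a relative neighborhood that is a bi-Lipschitz image of an open subset of $\mathbb R^{n-m}$. A single point has codimension $n$.

### 2.1 Multifunctions and Parametrizations

Throughout, $G$ is defined on $[0,1]\times\mathbb R^n$ and has nonempty compact convex values. We assume that, for some integrable functions $k\ge0$ and $\beta\ge1$:

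**(H1)** $G(\cdot,z)$ is measurable for each $z$;

**(H2)** $\rho(G(t,z),G(t,z'))\le k(t)|z-z'|$;

**(H3)** $G(t,z)\subset\beta(t)\mathbb B$;

**(H4)** $\operatorname{ext}G(t,z)\subset F(t,z)\subset G(t,z)$.

Nothing else is required of $F$. Condition (H4) holds for every compact-valued $F$ with $\operatorname{co}F=G$, and also for $F=\operatorname{ext}G$.

For a nonempty compact convex set $K$, let $P(K,v)$ be the Steiner point of $K\cap(v+2\operatorname{dist}(v,K)\mathbb B)$. By [1, Section 9.4], $P(K,v)\in K$, and there is a constant $c=c(n)$ such that
$$
|P(K,v)-v|\le2\operatorname{dist}(v,K),\qquad |P(K,v)-P(K',v')|\le c\big(\rho(K,K')+|v-v'|\big). \tag{1}
$$
We parametrize $G$ by $f(t,z,v)=P(G(t,z),v)$.

### 2.2 Differential Inclusions

A trajectory of $F$ is an absolutely continuous $x$ with $\dot x(t)\in F(t,x(t))$ a.e. Let $S_F$ be the set of trajectories on $[0,1]$ starting at $x_0$. Let $R_F(a,z,b)$ be the set of values at time $b$ of trajectories starting from $z$ at time $a$, and put $R_F=R_F(0,x_0,1)$. We use the same notation for $G$. The relaxed trajectories with a given initial point form a compact set in the supremum norm.

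For $u\in L^1$, let $\varphi^u_{t,\tau}(z)$ be the value at time $t$ of the solution of
$$\dot x=f(t,x,u(t)),\qquad x(\tau)=z .$$
Both orders of $t$ and $\tau$ are allowed. Each such solution is a relaxed trajectory, and each relaxed trajectory $\gamma$ is obtained from $u=\dot\gamma$. By Gronwall's inequality, the solution depends on $(z,u)\in\mathbb R^n\times L^1$ in a Lipschitz way in the norm of $W^{1,1}$. The map $\varphi^u_{t,\tau}$ and its inverse $\varphi^u_{\tau,t}$ have Lipschitz constant $L=\exp(c\|k\|_1)$.

Let $\gamma,\gamma_1,\dots,\gamma_N$ be relaxed trajectories on $[a,b]$ with $\|\gamma_i-\gamma\|\le\delta$. Let $u$ be a convex combination of the $\dot\gamma_i$ with constant coefficients. Then
$$
|\varphi^u_{t,\tau}(\gamma(\tau))-\gamma(t)|\le L_1\delta\qquad(t,\tau\in[a,b]), \tag{2}
$$
where $L_1=2L(1+\|k\|_1)$. Indeed, $|\int_\tau^t(u-\dot\gamma)|\le2\delta$, while convexity and (1) give $|f(t,\gamma,u)-u|\le2k\delta$. Gronwall's inequality yields (2).

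### 2.3 Discs

**Definition 2.3.1.** An *$r$-disc* is a Lipschitz map $\Phi:Q\to\mathbb R^n$, where $Q\subset\mathbb R^r$ is a closed ball about $0$, such that
$$|\Phi(s)-\Phi(0)-Ts|\le\tfrac14|Ts|\qquad(s\in Q)$$
for some injective linear map $T$. Its *center* is $\Phi(0)$. For $r=0$, $Q$ is a point and $\partial Q=\emptyset$.

A disc takes its central value only at $s=0$. We shall use three further facts.

**(D1)** If $r=n$, the image of every continuous map sufficiently close to $\Phi$ is a neighborhood of $\Phi(0)$. This follows by comparing its Brouwer degree with that of $T$.

**(D2)** We have $\mathcal H^r(W\cap\Phi(Q))>0$ for each neighborhood $W$ of the center. To see this, shrink $Q$, project orthogonally onto the range of $T$, and apply (D1).

**(D3)** Let $\Psi$ be a Lipschitz map from a convex body in $\mathbb R^r$ to $\mathbb R^n$, with $r\le n$. If its image meets an open set $W$ in positive $\mathcal H^r$ measure, then its restriction to some ball is, after translating the parameter, an $r$-disc with center in $W$. Indeed, by the area formula [7, 3.2.3], $\Psi$ has a derivative of rank $r$ at some interior point of its domain that is mapped into $W$.

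**Lemma 2.3.2.** Let $\Phi$ be an $r$-disc with $r<n$, let $\psi$ be a bi-Lipschitz homeomorphism of $\mathbb R^n$, and put $z=\psi(\Phi(0))$. Let $\Psi:Q\times[0,1]\to\mathbb R^n$ be Lipschitz, with
$$
\Psi(\cdot,0)=\psi\circ\Phi,\qquad z\notin\Psi(\Sigma),\qquad \Sigma:=(\partial Q\times[0,1])\cup(Q\times\{1\}).
$$
Then the image of $\Psi$ meets every open neighborhood $W$ of $z$ in positive $\mathcal H^{r+1}$ measure.

**Proof.** Composing with $\psi^{-1}$ and translating, we may take $\psi$ to be the identity and $z=0$. If $r=0$, then $\Psi$ is a nonconstant path starting at $0$, and the claim is clear.

Let $r\ge1$. After a rotation and a linear change of parameter, $Ts=(s,0)\in\mathbb R^r\times\mathbb R^{n-r}$ and $Q$ is an ellipsoid. Write $\Psi=(\Psi_1,\Psi_2)$ and $\Phi=(\Phi_1,\Phi_2)$ accordingly.

Suppose that $X=W\cap\Psi(Q\times[0,1])$ is $\mathcal H^{r+1}$-null. Its image under $(z_1,z_2)\mapsto(z_1,|z_2|)$ is then Lebesgue null in $\mathbb R^{r+1}$. Choose $(\xi,\tau)$ outside this image, with $|\xi|<\tau$, and so small that
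$$
\{\xi\}\times\{|z_2|\le\tau\}\subset W\setminus\Psi(\Sigma),\qquad Q':=\{|s|\le2\tau\}\subset\operatorname{int}Q .
$$
The set
$$O=\{(s,\lambda)\in\operatorname{int}Q\times[0,1]:|\Psi_2(s,\lambda)|<\tau\}$$
is open in $\mathbb R^r\times[0,1]$. At a point of its relative boundary we have $|\Psi_2|\le\tau$, and either $s\in\partial Q$ or $|\Psi_2|=\tau$. In both cases our choice gives $\Psi_1\ne\xi$. Hence, writing $O_\lambda$ for the slices of $O$, the degree $\deg(\Psi_1(\cdot,\lambda),O_\lambda,\xi)$ does not depend on $\lambda$.

At $\lambda=1$ the equation $\Psi_1=\xi$ has no solution in $O_1$, so the degree is $0$. At $\lambda=0$ we have
$$|\Phi_1(s)-s|\le|s|/4,\qquad|\Phi_2(s)|\le|s|/4 .$$
Thus $Q'\subset O_0$, all solutions of $\Phi_1=\xi$ lie in $\operatorname{int}Q'$, and $|\Phi_1(s)-\xi-s|<|s|$ on $\partial Q'$. The degree is therefore $1$, a contradiction. $\square$

### 2.4 Boundary Trajectories

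**Definition 2.4.1.** Let $x\in S_G$. An interval $[a,b]$, $a<b$, is an *interior interval* of $x$ if
$$x(b)\in\operatorname{int}R_G(a,x(a),b).$$
Otherwise $x$ is a *boundary trajectory of $G$* on $[a,b]$. We say that $x$ has *at most $N$ breaks* if there is a set $\Theta\subset[0,1]$ of at most $N$ points such that $x$ is a boundary trajectory of $G$ on every compact interval disjoint from $\Theta$.

An interval containing an interior interval is itself interior, because the maps $\varphi^{\dot x}_{t,\tau}$ are homeomorphisms. We call intervals *nonoverlapping* if their interiors are disjoint.

If $x$ does not have $N+1$ nonoverlapping interior intervals, then it has at most $N$ breaks. Indeed, given finitely many interior intervals, select the smallest right endpoint, discard the intervals containing it, and repeat. At most $N$ points are selected. Compactness of $[0,1]^N$ then gives one set $\Theta$ that meets all interior intervals.

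## 3 Main Results

Assumptions (H1)–(H4) are in force.

**Theorem 3.1.** Let $x\in S_G$, and let $C$ be a Lipschitz submanifold of codimension $m$ with $x(1)\in\overline C$. If $x$ has $m+1$ nonoverlapping interior intervals, then every point in some neighborhood of $x_0$ is the initial value of a trajectory of $F$ on $[0,1]$ ending in $C$. In particular, either $R_F\cap C\ne\emptyset$ or $x$ has at most $m$ breaks.

**Theorem 3.2.** Let $x\in S_F$. If $x$ has $n$ nonoverlapping interior intervals, then $x(1)\in\operatorname{int}R_F$. In particular, either $x(1)\in\operatorname{int}R_F$ or $x$ has at most $n-1$ breaks.

Under an accessibility assumption, the only possible break is the final time.

**Theorem 3.3.** Suppose that $R_G(a,z,b)$ has positive Lebesgue measure for all $z$ and all $a<b$. Let $x\in S_G$. Then either $x(1)\in\operatorname{int}R_F$, or $x(b)\in\partial R_G(0,x_0,b)$ for every $b<1$.

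We draw some consequences before giving the proofs.

**Corollary 3.1.** If $x\in S_G$ has $n+1$ nonoverlapping interior intervals, then $x(1)\in\operatorname{int}R_F$.

**Proof.** Enlarge the last interval to $[a,1]$. For any $y\in\operatorname{int}R_G(a,x(a),1)$, replace $x$ on $[a,1]$ by a relaxed trajectory from $x(a)$ to $y$. Then apply Theorem 3.1 with $C=\{y\}$. $\square$

**Corollary 3.2.** Let $M=\{g_1=0\}$. In each of the following cases $x$ has finitely many breaks.

1. If $x$ solves $\mathcal P$ and $x(1)$ is not a local minimizer of $g_0$ on $M$, then $x$ has at most $n-1$ breaks.
2. If $x\in S_G$, $x(1)\in M$ and $g_0(x(1))<\inf\mathcal P$, then $x$ has at most $n$ breaks.

In both cases $x$ has at most $m$ breaks if $M$ is, near $x(1)$, a Lipschitz submanifold of codimension $m$. This holds in particular if $g_1:\mathbb R^n\to\mathbb R^m$ is $C^1$ with surjective derivative at $x(1)$.

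**Proof.** In both cases the set $C=\{z\in M:g_0(z)<\inf\mathcal P\}$ is relatively open in $M$, is disjoint from $R_F$, and has $x(1)$ in its closure. Thus $x(1)\notin\operatorname{int}R_F$, and Theorem 3.2 or Corollary 3.1 applies. For the bound $m$, apply Theorem 3.1 to the part of $C$ near $x(1)$. $\square$

The exception in the first case is unavoidable. If $x(1)$ minimizes $g_0$ locally on $M$, then $x$ is locally optimal whatever the dynamics may be.

An autonomous inclusion is *small-time locally controllable* (STLC) at $x_0$ if, for each $T>0$, the points reachable from $x_0$ in time at most $T$ form a neighborhood of $x_0$. It is *controllable* if every point can be steered to every other point.

**Corollary 3.3.** Let $G$ be an autonomous, locally Lipschitz multifunction on $\mathbb R^n$ with nonempty compact convex values, and let $\operatorname{ext}G\subset F\subset G$.

1. If one of $F$, $G$, $-F$, $-G$ is STLC at $x_0$, then all four are.
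2. $F$ is controllable if and only if $G$ is.

**Proof.** Multiplying $F$ and $G$ by a positive Lipschitz function only reparametrizes trajectories, and preserves both properties. If the function and its gradient decay fast enough, $G$ becomes bounded and globally Lipschitz. We may therefore assume this.

Put $\hat G=\operatorname{co}(G\cup\{0\})$ and $\hat F=F\cup\{0\}$. They satisfy (H1)–(H4) on every compact time interval. A trajectory $y$ of $\hat F$ becomes a trajectory of $F$, of no greater duration, under the time change $\sigma(t)=\operatorname{meas}\{\tau\le t:\dot y(\tau)\ne0\}$.

Suppose $G$ is STLC at $x_0$. Then every interval is interior for the constant trajectory $x_0$ of $\hat G$. Theorem 3.1, applied on $[0,T]$ with $C=\{x_0\}$, shows that $F$ steers a neighborhood of $x_0$ to $x_0$ in time at most $T$. Hence $-F$ is STLC, and so is $-G$. The same argument for $-G$ shows that $F$ is STLC. The implication from $F$ to $G$ is trivial, so the first assertion follows.

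Suppose $G$ is controllable, and fix $x_0,x_1$. By Baire's theorem, one of the compact sets $R_{\hat G}(0,x_0,N)$, $N\in\mathbb N$, has an interior point. Going to that point and returning to $x_0$ gives a loop whose time interval is interior. Traverse this loop $n+1$ times and then go to $x_1$. Theorem 3.1 gives a trajectory of $\hat F$, hence one of $F$, from $x_0$ to $x_1$. The converse is trivial. $\square$

We turn to the proofs of the theorems. Fix a target $C\subset\mathbb R^n$. Call a map $\Phi$, defined on a convex body in $\mathbb R^r$, *admissible at time $a$* if
$$\Phi(s)=\varphi^{u(s)}_{a,1}(\zeta(s)),$$
where $\zeta$ is Lipschitz with values in $C$ and $u$ is Lipschitz with values in $L^1$. Such a map is Lipschitz. Define:

- $A_r(a)$, the set of centers of $r$-discs admissible at time $a$;
- $D_r(a)$, the closure of $A_r(a)$;
- $E(a)$, the set of initial values of trajectories of $F$ on $[a,1]$ that end in $C$.

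**Lemma 3.1.** For $a\le b$ and $w\in L^1$, we have $\varphi^w_{a,b}(D_r(b))\subset D_r(a)$.

**Proof.** Let $\psi=\varphi^w_{a,b}$, and let $\Phi$ be an $r$-disc admissible at time $b$. Concatenating controls shows that $\psi\circ\Phi$ is admissible at time $a$. Since $\psi$ is bi-Lipschitz, (D2) and (D3) give $\psi(\Phi(0))\in D_r(a)$. Now take closures. $\square$

The next lemma raises the dimension.

**Lemma 3.2.** Let $a<b$, $r<n$, $y\in A_r(b)$ and $z\in\mathbb R^n$. If $R_G(a,z,b)$ meets every neighborhood of $y$ in positive Lebesgue measure, then $z\in D_{r+1}(a)$.

**Proof.** Let $\Phi:Q\to\mathbb R^n$ be an $r$-disc with center $y$, admissible at time $b$. The set $\Phi(Q)$ is Lebesgue null. Hence there are relaxed trajectories $\gamma_j$ on $[a,b]$ with
$$\gamma_j(a)=z,\qquad\gamma_j(b)\notin\Phi(Q),\qquad\gamma_j(b)\to y .$$
We may assume that they converge uniformly to a relaxed trajectory $\gamma$.

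For $\lambda\in[0,1]$ put $w_\lambda=(1-\lambda)\dot\gamma+\lambda\dot\gamma_j$. By (2), the path $\lambda\mapsto\varphi^{w_\lambda}_{b,a}(z)$ stays within $L_1\|\gamma_j-\gamma\|$ of $y$. Fix $j$ so large that this path misses the compact set $\Phi(\partial Q)$, which does not contain $y$. The map
$$\Psi(s,\lambda)=\varphi^{w_\lambda}_{a,b}(\Phi(s))$$
is admissible at time $a$, and
$$\Psi(s,\lambda)=z\iff\Phi(s)=\varphi^{w_\lambda}_{b,a}(z).$$
The last equality fails for $s\in\partial Q$ by the choice of $j$. It fails for $\lambda=1$ because $\gamma_j(b)\notin\Phi(Q)$. Lemma 2.3.2, with $\psi=\varphi^{\dot\gamma}_{a,b}$, and (D3) now give $z\in D_{r+1}(a)$. $\square$

**Lemma 3.3.** Let $a\le b$, $1\le r\le n$, $y\in A_r(b)$, $w\in L^1$ and $z=\varphi^w_{a,b}(y)$.

1. If $r=n$, then $z\in\operatorname{int}E(a)$.
2. If $r<n$, then $z\in E(a)\cup D_{r+1}(a)$.

**Proof.** Let $\Phi$ be an $r$-disc with center $y$, admissible at time $b$ with data $(\zeta,u)$. Put $\psi=\varphi^w_{a,b}$. Using $w$ on $[a,b]$ and $u(s)$ on $[b,1]$, we obtain relaxed trajectories $x_s$ on $[a,1]$ with
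$$x_s(a)=\psi(\Phi(s)),\qquad x_s(1)=\zeta(s).$$
They depend on $s$ in a Lipschitz way in $W^{1,1}$. For each $\varepsilon>0$, Theorem 4.1 below gives trajectories $y_s$ of $F$, continuous in $s$ in the supremum norm, such that
$$y_s(1)=\zeta(s),\qquad\|y_s-x_s\|<\varepsilon .$$
All the points $y_s(a)$ belong to $E(a)$.

If $r=n$, apply (D1) to $s\mapsto\psi^{-1}(y_s(a))$ with $\varepsilon$ small. This proves the first assertion.

Let $r<n$ and suppose that $z\notin E(a)$. Choose $\varepsilon$ with
$$2L_1\varepsilon<\operatorname{dist}(z,\psi(\Phi(\partial Q))).$$
The compact set $\{y_s(a):s\in Q\}$ has distance $d>0$ from $z$. Choose $0<\delta<\min(\varepsilon,d/L_1)$. Take finitely many points $s_i\in Q$ and a Lipschitz partition of unity $(\theta_i)$ on $Q$ such that $\|y_{s_i}-y_s\|\le\delta$ whenever $\theta_i(s)>0$. Define
$$
v(s,\lambda)=(1-\lambda)\dot x_s+\lambda\sum_i\theta_i(s)\dot y_{s_i},\qquad\Psi(s,\lambda)=\varphi^{v(s,\lambda)}_{a,1}(\zeta(s)).
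$$
Then $\Psi$ is admissible at time $a$, and $\Psi(\cdot,0)=\psi\circ\Phi$. By (2),
$$|\Psi(s,\lambda)-x_s(a)|\le2L_1\varepsilon,\qquad|\Psi(s,1)-y_s(a)|\le L_1\delta<d .$$
Thus $z\notin\Psi(\Sigma)$. Lemma 2.3.2 and (D3) give $z\in D_{r+1}(a)$. $\square$

**Proposition 3.1.** Let $x\in S_G$ and $x(\tau)\in D_r(\tau)$. If $[0,\tau]$ contains $n-r+1$ nonoverlapping interior intervals of $x$, then $x_0\in\operatorname{int}E(0)$.

**Proof.** We use downward induction on $r$. Let $[a,b]$ be the last of the intervals. Lemma 3.1, with $w=\dot x$, gives $x(b)\in D_r(b)$. Hence there is a point
$$y\in A_r(b)\cap\operatorname{int}R_G(a,x(a),b).$$
If $r=n$, let $w$ be the derivative of a relaxed trajectory from $x_0$ to $y$ on $[0,b]$. Then $x_0=\varphi^w_{0,b}(y)$, and Lemma 3.3 gives the conclusion.

If $r<n$, Lemma 3.2 gives $x(a)\in D_{r+1}(a)$. The remaining $n-r$ intervals lie in $[0,a]$, so the induction hypothesis applies. $\square$

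**Proof of Theorem 3.1.** Bi-Lipschitz parametrizations of pieces of $C$ are admissible at time $1$. By (D3), $\overline C\subset D_{n-m}(1)$. Apply Proposition 3.1 with $\tau=1$ and $r=n-m$. $\square$

**Proof of Theorem 3.2.** Enlarge the last interior interval to $[a,1]$. It suffices to prove that $R_G(a,x(a),1)\subset R_F$. Let $\gamma$ be a relaxed trajectory on $[a,1]$ starting at $x(a)$, and take $C=\{\gamma(1)\}$. If $x(a)\in E(a)$, then $\gamma(1)\in R_F$ because $x\in S_F$. So assume that $x(a)\notin E(a)$.

Then $\gamma$ is not a trajectory of $F$. By (H4), $\dot\gamma(t)$ fails to be extreme in $G(t,\gamma(t))$ on a set of positive measure. Measurable selection gives $w\in L^1$, not a.e. zero, with
$$\dot\gamma(t)\pm w(t)\in G(t,\gamma(t))\quad\text{a.e.}$$
Near a Lebesgue point at which $w\ne0$, choose $I=[a',b']\subset(a,1)$ so short that
$$
e:=\int_Iw\ne0,\qquad\int_I|w|\le2|e|,\qquad 2cL\int_Ik\le\tfrac14 .
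$$
For $|s|\le1$, let $x_s$ be the solution with control $\dot\gamma+sw\mathbf 1_I$ and terminal value $\gamma(1)$. It equals $\gamma$ on $[b',1]$. On $I$, (1) gives
$$|\dot x_s-\dot\gamma-sw|\le ck|x_s-\gamma| .$$
Gronwall's inequality yields $|x_s-\gamma|\le2L|se|$ on $I$. Integrating once more,
$$|x_s(a')-\gamma(a')+se|\le\tfrac14|se| .$$
Therefore $\gamma(a')\in A_1(a')$.

Now $x(a)=\varphi^{\dot\gamma}_{a,a'}(\gamma(a'))$ does not belong to $E(a)$. Lemma 3.3 shows that $n\ge2$ and $x(a)\in D_2(a)$. There remain $n-1$ interior intervals in $[0,a]$. Proposition 3.1 gives $x_0\in E(0)$, that is, $\gamma(1)\in R_F$. $\square$

**Proof of Theorem 3.3.** We first show that, for any target,
$$
\varphi^w_{a,b}(D_r(b))\subset D_{r+1}(a)\qquad(a<b,\ r<n,\ w\in L^1). \tag{3}
$$
Let $y\in A_r(b)$ and $\gamma(t)=\varphi^w_{t,b}(y)$. For $a<t<b$, the sets $R_G(t,\gamma(t),b)$ have positive measure and lie in $R_G(a,\gamma(a),b)$. By (H3) they shrink to $y$ as $t\uparrow b$. Lemma 3.2 gives $\gamma(a)\in D_{r+1}(a)$, and (3) follows on taking closures.

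Suppose that $x(b)\in U:=\operatorname{int}R_G(0,x_0,b)$ for some $b<1$. For $z\in U$, let $\tilde x\in S_G$ reach $z$ at time $b$ and continue with the control $\dot x$. Take $C=\{\tilde x(1)\}$. Dividing $[b,1]$ into $n$ parts and using (3), we get $\tilde x(b)\in D_n(b)$. Proposition 3.1 gives $\tilde x(1)\in R_F$. Thus $R_F$ contains the neighborhood $\varphi^{\dot x}_{1,b}(U)$ of $x(1)$. $\square$

## 4 Continuous Relaxation

For Lipschitz $F$, approximation of families of relaxed trajectories is due to Fryszkowski and Rzeżuchowski [8]. Versions with extreme velocities appear in [4, 16]. We include a proof of the form that we need, using the Baire category method of [4, 5].

**Theorem 4.1.** Let $Q$ be a compact metric space. Let $x_s$, $s\in Q$, be relaxed trajectories on $[a,b]$ that depend continuously on $s$ in $W^{1,1}$. For each $\varepsilon>0$ there are trajectories $y_s$ of $\operatorname{ext}G$, continuous in $s$ in the supremum norm, with $y_s(a)=x_s(a)$ and $\|y_s-x_s\|<\varepsilon$. One may prescribe $y_s(b)=x_s(b)$ instead.

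**Proof.** By time reversal it is enough to prescribe initial values. For $K$ compact and convex and $v\in K$, put
$$h(K,v)=\max_\mu\Big(\int|w|^2\,d\mu(w)-|v|^2\Big)^{1/2},$$
where $\mu$ ranges over probability measures on $K$ with barycenter $v$. This function is jointly upper semicontinuous, positively homogeneous, nondecreasing in $K$ and concave in $v$. It is at most $\max_K|w|$, and it vanishes exactly when $v\in\operatorname{ext}K$. For a relaxed trajectory $y$, let
$$J(y)=\int_a^bh(G(t,y(t)),\dot y(t))\,dt .$$

*Upper semicontinuity of $J$.* If $y_j\to y$ uniformly, then $\dot y_j\to\dot y$ weakly in $L^1$. For $\delta>0$ and large $j$, the set $K_\delta(t)=G(t,y(t))+\delta k(t)\mathbb B$ contains $G(t,y_j(t))$. On the measurable selections of $K_\delta$, the functional $u\mapsto\int h(K_\delta,u)$ is concave and, by Fatou's lemma, upper semicontinuous in $L^1$. It is therefore weakly upper semicontinuous. Hence $\limsup J(y_j)\le\int h(K_\delta,\dot y)$, and the right side tends to $J(y)$ as $\delta\to0$.

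Let $\mathcal X_0$ consist of the $W^{1,1}$-continuous families of relaxed trajectories with the prescribed initial values. Let $\mathcal X$ be its closure in $C(Q\times[a,b],\mathbb R^n)$. For $\eta>0$, the set
$$\mathcal O_\eta=\{y\in\mathcal X:J(y_s)<\eta\text{ for all }s\}$$
is open. By Baire's theorem, it remains to approximate an arbitrary $x\in\mathcal X_0$ by elements of $\mathcal O_\eta$.

*A finite family of fields.* Let $Z$ be the compact metric space of pairs $(K,v)$ with $K\subset\mathbb B$ compact and convex and $v\in K$. Fix $\delta>0$. At each point of $Z$, write $v=\sum\lambda_lw_l$ as a finite convex combination of extreme points of $K$. For all nearby $(K',v')\in Z$,
$$\Big|v'-\sum\lambda_lP(K',w_l)\Big|<\delta,\qquad h(K',P(K',w_l))<\delta .$$
A Lipschitz partition of unity now gives finitely many points $w_i$ and Lipschitz functions $\theta_i:Z\to[0,1]$, with sum $1$, such that
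$$
\Big|v-\sum\theta_i(K,v)P(K,w_i)\Big|\le\delta,\qquad\sum\theta_i(K,v)\,h(K,P(K,w_i))\le\delta. \tag{4}
$$
Set
$$K(t,z)=G(t,z)/\beta(t),\quad f_i(t,z)=\beta(t)P(K(t,z),w_i),\quad h_i(t,z)=h(G(t,z),f_i(t,z)).$$
Let $z_s$ solve
$$\dot z=\sum_i\theta_i\big(K(t,z),f(t,z,\dot x_s)/\beta(t)\big)f_i(t,z),\qquad z(a)=x_s(a).$$
The right side is integrably Lipschitz in $z$ and Lipschitz in $\dot x_s$. By (4), it differs from $f(t,z,\dot x_s)$ by at most $\delta\beta(t)$. Thus $\|z_s-x_s\|\le L\delta\|\beta\|_1$. The values $\alpha_i(s,t)$ of the weights along $z_s$ depend continuously on $s$ in $L^1$.

*Chattering.* Divide $[a,b]$ into $N$ equal intervals. Divide each such interval $I$ into consecutive pieces of lengths $\int_I\alpha_i(s,t)\,dt$. Let $\chi_i^N(s,\cdot)$ be the indicator of the union of the $i$-th pieces. The solutions $y^N_s$ of
$$\dot y=\sum_i\chi^N_i(s,t)f_i(t,y),\qquad y(a)=x_s(a),$$
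form an element of $\mathcal X_0$.

If $N\to\infty$ and $s_N\to s$, then $\chi_i^N(s_N,\cdot)\to\alpha_i(s,\cdot)$ weak$^*$ in $L^\infty$. Gronwall's inequality gives $y^N_{s_N}\to z_s$ uniformly. Each $h_i$ is upper semicontinuous in $z$ and bounded by $\beta$, so
$$\limsup J(y^N_{s_N})\le\int_a^b\sum_i\alpha_i(s,t)h_i(t,z_s(t))\,dt\le\delta\|\beta\|_1 .$$
By compactness of $Q$, for large $N$ and all $s$ we have
$$\|y_s^N-x_s\|<2L\delta\|\beta\|_1,\qquad J(y^N_s)<2\delta\|\beta\|_1 .$$
Since $\delta$ is arbitrary, $\mathcal O_\eta$ is dense. $\square$

## 5 Examples and Comments

In the examples $x_0=0$, $G=\operatorname{co}F$, and $F$ is Lipschitz on bounded sets. The first two consist of phases of unit duration, and time can afterward be rescaled to $[0,1]$. All relaxed trajectories from $0$ remain in a fixed ball. Composing $F$ with the projection onto a larger ball gives (H2) and (H3) without changing those trajectories.

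**Example 5.1.** *The bounds are attained.* Fix $1\le m\le n-1$ and put $j=n-m$. Let
$$
V_i=\operatorname{span}(e_1,\dots,e_i),\qquad C_i=\{z\in V_i:z_i<0\},\qquad Y=\{0\}\cup\{\pm2^l:l\in\mathbb Z\}.
$$
We run $m$ blocks, in the order $i=n,n-1,\dots,j+1$, separated by pauses during which $F=\{0\}$. Block $i$ has four phases:

**(a)** $F(z)=[-1,1]^{i-1}\times[0,1]\times\{0\}^{n-i}$;

**(b)** $F(z)=\{\pm z_{i-1}e_{i-1}+\operatorname{dist}(z_{i-1},Y)e_i\}$;

**(c)** $F(z)=[-1,1]\,z_{i-1}e_{i-1}$;

**(d)** $F(z)=\pi\operatorname{dist}(z,V_{i-1})\mathbb B$ if $i<n$, and $F(z)=[0,\pi]\,(z_ne_{n-1}-z_{n-1}e_n)$ if $i=n$.

The function $x\equiv0$ is a trajectory of $F$.

Each block is an interior interval of $x$. To see this, let $z\in V_i\cap\mathbb B$ with $z_i\ge0$. Write $z_{i-1}=\lambda\eta$ with $\eta\in Y$ and $1\le\lambda\le2$. In phase (a), go to the point obtained from $z$ by replacing $z_{i-1}$ with $\eta$. A relaxed trajectory can rest there during (b), and reach $z$ during (c). In (d), rotations through angles at most $\pi$ spread this half-ball over all of $\mathbb B$.

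Now consider a trajectory $y$ of $F$ in block $i$. Let $p$ be its initial value and $q$ its value at the end of (c). Then
$$
q_l=p_l\ \ (l>i),\qquad q_i\ge p_i,\qquad q_i>p_i\ \text{ if }q_{i-1}\ne0. \tag{5}
$$
Indeed, if $q_{i-1}\ne0$, then $y_{i-1}$ never vanishes during (b) and (c). So $\dot y_{i-1}\ne0$ a.e. in (b). Since $Y$ is countable and closed, $\operatorname{dist}(y_{i-1},Y)>0$ a.e. in that phase.

Suppose that $i<n$ and that $y$ ends the block in $C_{i-1}$. Gronwall's inequality for $\operatorname{dist}(y,V_{i-1})$ shows that $y$ is constant during (d). By (5), $p\in C_i$. Consequently, a trajectory of $F$ with final value in $C_j$ must leave block $n$ in $C_{n-1}$.

This is impossible when block $n$ starts at $0$. By (5), the vector $(q_{n-1},q_n)$ is either zero or has argument in $(0,\pi)$. Phase (d) rotates it clockwise through an angle in $[0,\pi]$, so it cannot reach the negative first axis. Hence $R_F\cap C_j=\emptyset$.

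It follows that $x\equiv0$ solves $\mathcal P$ with $g_0(z)=z_j$ and $g_1(z)=(z_{j+1},\dots,z_n)$. It has $m$ pairwise disjoint interior intervals, so $m$ breaks are needed. The case $m=n-1$ shows that Theorem 3.2 is sharp.

Finally, take $m=n-1$ and $p^*=-e_1/2$. Consider a relaxed trajectory that rests at $0$ until the last block and moves to $p^*$ during that block. Append two phases,
$$F(z)=[0,1]e_1,\qquad\text{then}\qquad F(z)=\pi|z-p^*|\mathbb B,$$
during which it rests at $p^*$. These form an $n$-th interior interval. A trajectory of $F$ ending at $p^*$ would have to begin these phases in $p^*-[0,1]e_1\subset C_1$, which is impossible. So $n+1$ cannot be replaced by $n$ in Corollary 3.1 when $n\ge2$.

**Example 5.2.** *The set $R_F$ can be Lebesgue null although $R_G$ has interior points.* We adapt Kaufman's construction [12].

Let $\omega$ range over finite words in the alphabet $\{0,\dots,N-1\}^2$, and let $|\omega|$ be the length of $\omega$. For large $N$ there are closed balls $B_\omega\subset\mathbb R^4$, of radius $N^{-|\omega|}$ and with centers in $\mathbb R^3\times\{0\}$, with the following properties. The ball of the empty word is $\mathbb B$, and the concentric doubles of the $N^2$ children of $B_\omega$ are disjoint subsets of $B_\omega$. Such a choice is possible because there is room for a number of children of order $N^3$.

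Writing $\ell(\omega)\in\mathbb R^2$ for the last letter of $\omega$, put
$$\Gamma(z)=\sum_{|\omega|\ge1}\big(N^{-|\omega|}-\operatorname{dist}(z,B_\omega)\big)^+\ell(\omega).$$
The summands vary only on pairwise disjoint shells, so $\Gamma$ is Lipschitz. By base-$N$ expansion, it maps the Cantor set
$$K=\bigcap_l\bigcup_{|\omega|=l}B_\omega\subset\mathbb R^3\times\{0\}$$
onto $[0,1]^2$. It maps the complement of $K$ into a countable union $\Lambda$ of segments.

Take the state $(p,q,\xi,\eta)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^2$ and three phases, in which variables not mentioned stay constant:

1. $\dot p\in\{-1,1\}$, $\dot q=|p|$, $|\dot\xi|\le1$;
2. $\dot\eta=\Gamma(\xi,q)$;
3. $|(\dot p,\dot q,\dot\xi)|\le2$.

A relaxed trajectory can end the first phase with $p=q=0$ and $(\xi,0)$ anywhere in $K$. Hence $R_G$ contains the product of the unit ball of $\mathbb R^5$ with $[0,1]^2$. A trajectory of $F$ ends that phase with $q>0$, so $R_F\subset\mathbb R^5\times\Lambda$.

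**Example 5.3.** *Comparison with first-order conditions.* Let
$$F(z)=\{-1,0,1\}\times\{z_1^3\},\qquad g_0(z)=z_2,\qquad g_1(z)=z_1 .$$
With the adjoint arc $(0,-1)$, the trajectory $x\equiv0$ satisfies the Hamiltonian inclusion. It also satisfies the maximum principle for every Lipschitz parametrization of $G$, since the second component is always $z_1^3$. However, the convexified system is a standard STLC system. Thus every interval is interior, and Corollary 3.2 excludes $x$.

In the other direction, Corollary 3.2 supplies neither a transversality condition nor a single adjoint arc extending across the breaks. It should therefore be used together with the conditions of [6, 11, 20].

## 6 Extension

Let $\Omega$ be relatively open in $[0,1]\times\mathbb R^n$. An *$\Omega$-trajectory* is one whose graph lies in $\Omega$. Call $[a,b]$ an *$\Omega$-interior interval* of $x$ if some compact set of relaxed $\Omega$-trajectories on $[a,b]$, starting at $x(a)$, has endpoints covering a neighborhood of $x(b)$.

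**Theorem 6.1.** Let $x$ be an $\Omega$-trajectory. Theorems 3.1 and 3.2 remain true when interior intervals are replaced by $\Omega$-interior intervals, also in the definition of breaks, and all trajectories of $F$ are required to be $\Omega$-trajectories.

**Proof.** In the definition of $E(a)$, admit only $\Omega$-trajectories. In the definition of $A_r(a)$, require the trajectory associated with the center to lie in $\Omega$. After shrinking the disc, all its trajectories do so.

Lemma 3.1 then holds along any relaxed $\Omega$-trajectory, since nearby solutions with the same control remain in $\Omega$.

In Lemma 3.2, choose the $\gamma_j$ from the given compact set. Their limit $\gamma$ lies in $\Omega$. By (2), so does $t\mapsto\varphi^{w_\lambda}_{t,a}(z')$, for large $j$, all $\lambda$, and $z'$ near $z$. The new discs with centers near $z$ therefore meet the requirement.

Lemma 3.3 holds whenever the trajectory joining $z$ to $y$ lies in $\Omega$. After shrinking $Q$, the graphs of the $x_s$ form a compact subset of $\Omega$. Every other trajectory in that proof is within $2L_1\varepsilon$ of one of them, and $\varepsilon$ may be taken arbitrarily small.

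Finally, an $\Omega$-interior interval $[a,b]$ can be enlarged to $[a,1]$. Retain the trajectories ending in a small closed ball about $x(b)$, and continue them with the control $\dot x$. The proofs of Proposition 3.1 and Theorems 3.1 and 3.2 now apply, with all connecting trajectories chosen in $\Omega$. $\square$

**Corollary 6.1.** Let $x$ be optimal for $\mathcal P$ among feasible trajectories $y$ with $\|y-x\|<2\varepsilon$. Assume that $x(1)$ is not a local minimizer of $g_0$ on $M=\{g_1=0\}$. Then there is a set $\Theta$ of at most $n-1$ instants such that, for every $[a,b]$ disjoint from $\Theta$,
$$
x(b)\in\partial\Big\{y(b):\ \dot y\in G(t,y)\text{ a.e. in }[a,b],\ y(a)=x(a),\ \max_{[a,b]}|y-x|\le\varepsilon\Big\}.
$$
If $M$ is a Lipschitz submanifold of codimension $m$ near $x(1)$, then $m$ instants suffice.

**Proof.** Take $\Omega=\{(t,z):|z-x(t)|<2\varepsilon\}$. The trajectories in the displayed formula form a compact set of $\Omega$-trajectories. Repeat the proof of Corollary 3.2, using Theorem 6.1 and $C=\{z\in M:g_0(z)<g_0(x(1))\}$. $\square$

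## References

1. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.
2. M. Bivas and M. Minkov, Linearization and local controllability of nonautonomous differential inclusions, arXiv:2611.19997.
3. U. Boscain, D. Cannarsa, V. Franceschi and M. Sigalotti, Local controllability does imply global controllability, *C. R. Math.* 361 (2023), 1813–1822.
4. A. Bressan and G. Crasta, Extremal selections of multifunctions generating a continuous flow, *Ann. Polon. Math.* 60 (1994), 101–117.
5. A. Bressan and B. Piccoli, A Baire category approach to the bang-bang property, *J. Differential Equations* 116 (1995), 318–337.
6. F. H. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.* 173 (2005), no. 816.
7. H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.
8. A. Fryszkowski and T. Rzeżuchowski, Continuous version of Filippov–Ważewski relaxation theorem, *J. Differential Equations* 94 (1991), 254–265.
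9. K. A. Grasse, On the relation between small-time local controllability and normal self-reachability, *Math. Control Signals Systems* 5 (1992), 41–66.
10. K. A. Grasse and H. J. Sussmann, Global controllability by nice controls, in *Nonlinear Controllability and Optimal Control*, Dekker, New York, 1990, 33–79.
11. A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* 349 (1997), 2871–2900.
12. R. Kaufman, A singular map of a cube onto a square, *J. Differential Geom.* 14 (1979), 593–594.
13. A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12 (1974), 43–52.
14. M. Motta, M. Palladino and F. Rampazzo, Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302.
15. M. Palladino and R. B. Vinter, Minimizers that are not also relaxed minimizers, *SIAM J. Control Optim.* 52 (2014), 2164–2179.
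16. A. A. Tolstonogov, Extreme continuous selectors of multivalued maps and their applications, *J. Differential Equations* 122 (1995), 161–180.
17. H. D. Tuan, On controllability and extremality in nonconvex differential inclusions, *J. Optim. Theory Appl.* 85 (1995), 435–472.
18. R. B. Vinter, The Hamiltonian inclusion for nonconvex velocity sets, *SIAM J. Control Optim.* 52 (2014), 1237–1250.
19. J. Warga, Controllability, extremality, and abnormality in nonsmooth optimal control, *J. Optim. Theory Appl.* 41 (1983), 239–260.
20. Q. J. Zhu, Necessary optimality conditions for nonconvex differential inclusions with endpoint constraints, *J. Differential Equations* 124 (1996), 186–204.
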